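# Local Test-Time Training from a Known Start Is Nearly Bayes-Optimal for Equilibrium Streams on Every Bounded-Degree Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-Time Training (TTT) on video relies on locality: to make one prediction, train only on nearby data. For a still image, locality can fail completely, and the optimal prediction is conjectured to be intractable. We prove that a smooth stream changes this picture. In our model, a hidden scene changes in continuous time through local moves, each of which preserves the distribution of scenes, and local sensors emit patches. The model is known, and the moves and sensors may form any graph of bounded degree.

A learner starts from the initial scene and makes one Bayes update for each patch within distance $R$ of its target. At any fixed time, its reconstruction loss, averaged over targets, is within $O(1/R)$ of an oracle that sees every patch so far and has unlimited computation. The bound does not depend on the size of the scene. It needs no random graph, weak interaction or lower bound on noise, and errors in the initial scene contribute only an additive term. For a fixed horizon and accuracy, near-optimal prediction therefore takes linear time. When the sites of the scene are refreshed independently, the worst-case radius needed for constant accuracy is linear in the horizon. The proof rests on a conservation law for information.

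## 1 Introduction

A deployed model needs to be right only about the input in front of it. TTT uses this freedom by continuing to train on unlabeled test data (Sun et al., 2020). Wang et al. (2025) apply TTT to video. They start from a pre-trained model, train it to reconstruct masked patches as frames arrive, and never reset it. They credit its success to *locality*, and they find that the gain disappears once shuffling removes *temporal smoothness*.

Their theorem trades bias against variance for a loss that is strongly convex near its minimum. This leaves the basic question open. How much does a local learner lose against the best possible use of all the data, and why should smoothness matter?

For a still image, it can lose almost everything. Suppose each patch reports the noisy parity of a few hidden bits. The whole image can nearly determine a masked patch while every bounded neighborhood says nothing about it. On random graphs, no polynomial-time algorithm is believed to succeed (Alekhnovich, 2003). Positive results on local inference therefore restrict the model, through weak interactions, lattice-like geometry or special channels on trees.

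We show that **on a smooth equilibrium stream with a known start, none of these restrictions is needed.** Fix the horizon and the accuracy. Then a neighborhood of bounded radius is, on average, almost as informative as the entire stream. This holds for every bounded-degree graph and all local channels, at every finite size. The scene may be a Markov random field at any temperature, and the sensors may be the parity checks above. Up to the chosen accuracy, this class has no gap between statistical and computational feasibility.

The reason is an exact identity. The total difficulty of predicting the present equals the total visibility of a small change made at the start. We prove that local learners obey the same identity up to a small error, even on expanders. A local learner cannot see the initial change better than the oracle, so it cannot predict much worse.

We also prove that the result fails without pre-training, after a single scene cut, or out of equilibrium, and that the radius must grow with time.

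Our learner is local in space and makes Bayes updates in a known model. We do not analyze gradient descent on deep networks. The running time is linear in the number of sensors, but its dependence on the horizon and accuracy is very poor.

## 2 Related Work

### 2.1 Test-Time Training

Training on the neighbors of a test input goes back at least to Bottou and Vapnik (1992). Gandelsman et al. (2022) use masked reconstruction as the test-time task, and Wang et al. (2025) extend it to streams. Recent theory studies few-step adaptation in a local linear model (Wakayama, 2026) and the time needed to recover from a shift (Zhou et al., 2026). We instead compare with the Bayes predictor in models whose static versions include conjecturally hard problems.

### 2.2 Local Inference

Boyen and Koller (1998) approximate large filters by factored beliefs. Rebeschini and van Handel (2015a) and Rimella and Whiteley (2022) prove dimension-free bounds for local filters. These bounds hold at every site and uniformly in time, under strong mixing or weak interaction conditions. Ours is an average over sites and depends on time, but needs no such condition. In general, conditioning on observations can create long-range dependence (Rebeschini and van Handel, 2015b).

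For static problems with a little side information, El Alaoui and Montanari (2021) show that local algorithms are nearly optimal on amenable graphs, and that this fails on random regular graphs. On trees, irrelevance of the distant boundary holds for symmetric binary models (Abbe et al., 2021; Yu and Polyanskiy, 2022) and can fail with four or more states (Gu and Polyanskiy, 2023). Ghasemian et al. (2016) study belief propagation for drifting communities on random graphs.

The closest idea is threshold saturation, in which a chain of random codes with a known end is decoded by message passing up to the optimal threshold (Kudekar et al., 2011). We borrow from Donoho et al. (2013) and Kumar et al. (2014) the device of computing the effect of a small shift in two ways. Those proofs shift the potential of an exact mean-field recursion. A general graph has no such recursion, so we work directly with code lengths. Our final summation is a finite form of mass transport (Aldous and Lyons, 2007).

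## 3 Background: Smooth Streams

The hidden *scene* at time $t\in[0,T]$ is $Z_t\in\mathcal Z^n$, where $\mathcal Z$ is finite and $Z_0\sim\mu$. Its coordinates are called *sites*. Finitely many *operations* act on the scene. Each operation $u$ has a nonempty support $S_u\subseteq[n]$ and is of one of two kinds.

- A *move* $m$ is a Markov kernel $K_m$ that reads and rewrites only the sites in $S_m$.
- A *sensor* $a\in\mathcal A$ is a channel $Q_a(x\mid z)$ that reads only the sites in $S_a$. Its output is a *patch* in a finite alphabet $\mathcal X$, with $|\mathcal X|\ge2$.

Each operation is applied at the rings of its own independent Poisson clock of rate one. Other rates can be modeled with copies, lazy moves or blank patches. Each ring uses an independent *seed*, which is a random map on $\mathcal Z^{S_u}$ that realizes the kernel or channel. Sensor rings and patches are observed. Moves are hidden.

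Two operations *overlap* if their supports intersect. All distances are measured in the resulting graph on operations. Logarithms are natural.

## 4 Local Training on Video Streams

The self-supervised task is masked reconstruction. For a sensor $a$, draw a fresh patch $X_a\sim Q_a(\cdot\mid Z_T)$ and hide it. A predictor outputs a distribution $q$ and incurs the loss $\mathbb E[-\log q(X_a)]$.

### 4.1 Training-Time Training

Training supplies the kernels, the channels and the marginals of $\mu$ on neighborhoods of bounded radius. It also supplies an estimate $\theta$ of the initial scene. We model $\theta$ by passing each site of $Z_0$ independently through an arbitrary finite channel, and measure its error by

$$
\beta_u=H\big(Z_0[S_u]\,\big|\,\theta[S_u]\big),\qquad \beta=\frac1{|\mathcal A|}\sum_u\beta_u .
$$

The sum is over all operations. If $\theta=Z_0$, then $\beta=0$.

### 4.2 Test-Time Training

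We compare three predictors of $X_a$. Each outputs the conditional law of $X_a$ given what it sees by time $T$.

**Local learner.** It considers only operations within distance $R$ of $a$. It sees $\theta$ on their supports, and the rings and patches of the sensors among them. Its loss is $L^{\rm loc}_a(R)$.

**Bayes predictor.** It sees $\theta$ and the rings and patches of all sensors. Its loss $L_a^*$ is the best that any algorithm can achieve on the stream.

**Oracle.** It sees the true $Z_0$ and the rings and patches of all sensors. It also sees the rings and seeds of all moves farther than $R$ from $a$. Its loss is $L_a^{\rm or}(R)$.

We drop the subscript $a$ for averages over sensors. Since conditioning reduces entropy,

$$
L^{\rm or}(R)\le L^*\le L^{\rm loc}(R),
$$

and the difference between the outer terms is nonincreasing in $R$.

### 4.3 Implementation Details

The local learner can be approximated online. It keeps one probability vector over the configurations of a slightly larger neighborhood, initialized from $\mu$ and $\theta$. Between patches, it evolves the vector under the nearby moves. When a patch arrives, it multiplies by the likelihood and normalizes. In the terminology of Wang et al., this vector is an implicit memory. It is never reset, and no patches are stored.

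## 5 Results

### 5.1 Optimality of Local Training

**Theorem 1.** *For every $T>0$ and every integer $R\ge1$,*

$$
L^{\rm loc}(R)-L^{\rm or}(R)\;\le\;\beta+\frac{C\,\Gamma\log|\mathcal X|}{R},
$$

*provided that two assumptions hold:*

1. *Every operation overlaps at most $\Delta$ operations, itself included.*
2. *Every move preserves the law of the scene: $\mu K_m=\mu$.*

*The constant $C$ depends only on $\Delta$. One can take*

- *(a) $\Gamma=(1+T)^2e^{\Delta^3T}$ in general;*
- *(b) $\Gamma=(1+T)^2$ if every move has a single site as its support;*
- *(c) $\Gamma=(1+T)/\gamma^2$ if, in addition, the seed of every move is a constant map with probability at least $\gamma>0$.*

Appendix A contains the proof.

**Remark on assumptions.** Assumption 1 and the independent clocks express temporal smoothness: the scene changes a little at a time. Assumption 2 is what we mean by equilibrium. It holds for independent stationary Markov chains at the sites, reversible or not. It also holds for Glauber and Metropolis dynamics of any bounded-degree Markov random field, at any temperature. The channels may differ between sensors and may be noiseless.

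**Corollary 2.** *Under Assumptions 1 and 2, fix $\Delta$, $|\mathcal Z|$, $|\mathcal X|$, $\max_u|S_u|$, $T$ and $\varepsilon>0$. Given the inputs of Section 4.1, an online algorithm achieves average loss at most $L^*+\beta+\varepsilon$. In expectation, it uses $O(|\mathcal A|)$ operations on matrices of bounded size.*

*Suppose also that the main task is to estimate labels of the form $\sum_xh_a(x)Q_a(x\mid Z_T)$, with $|h_a|\le1$. Applying the fixed head $h_a$ to the reconstruction gives average squared error within $2(\beta+\varepsilon)$ of the Bayes error.*

The condition on the labels links the two tasks. For example, if the matrix $Q_a$ has linearly independent rows, then every function of $Z_T[S_a]$ has this form after rescaling. Appendix B contains the proof.

### 5.2 Ablations

**Theorem 3.** *There are constants $\Delta$ and $C$ with the following property. For every $R\ge1$ and each situation below, some finite model with single-site moves and $|\mathcal X|\le3$ satisfies Assumption 1 and has*

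$$
L^{\rm loc}(R)\ge0.99\log2,\qquad L^*\le0.01 .
$$

1. ***Long video.*** *Assumption 2 holds, $\gamma=1$, $\theta=Z_0$, and $T$ is any time at least $CR$.*
2. ***No pre-training.*** *Assumption 2 holds and $T\le2$, but $\theta$ is constant.*
3. ***Scene cut.*** *Assumption 2 holds, $T\le2$ and $\theta=Z_0$, but the whole scene is redrawn from $\mu$ just after time $0$.*
4. ***No equilibrium.*** *$T\le2$ and $\theta=Z_0$, but Assumption 2 fails.*

Appendix C contains the proof. The first case matches Theorem 1(c). For independently refreshed sites and a fixed small accuracy, the worst-case radius is $\Theta(T)$.

## 6 Analysis on Locality

This section explains the proof of Theorem 1 when $\theta=Z_0$.

**A conservation law.** Let $P_z$ be the law of the observed stream started from scene $z$. Let $Z^m$ be the result of applying move $m$ to $Z_0$. The calculations in Lemmas 6 and 7 give

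$$
\sum_{a}\Big(L^*_a-H(X_a\mid Z_T)\Big)=\sum_m\mathbb E\,\mathrm{KL}\big(P_{Z^m}\,\big\|\,P_{Z_0}\big). \tag{1}
$$

To see why, insert one extra operation and slide it from time $0$ to time $T$. The expected code length of the patches changes only through exchanges with overlapping operations. The effect of $u$ passing $v$ is opposite to that of $v$ passing $u$. After summing over operations, only the endpoint terms in (1) remain.

**Why it forces optimality.** With less information, the left side of (1) grows and the right side shrinks. If a less informed predictor also satisfies (1), both sides must be unchanged.

**The difficulty.** Local learners centered at $u$ and $v$ see different balls, so their exchanges no longer cancel. On an expander, these balls differ in a constant fraction of their volume at every radius. However, they interleave: the ball of radius $R$ about $u$ lies in the ball of radius $R+1$ about $v$, and conversely. Summed over radii, the errors form alternating sums of code lengths along nested $\sigma$-fields. Such sums stay bounded however many terms they have. The average error over $R$ radii is therefore $O(1/R)$.

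## 7 Discussion

**Implicit memory.** In the first case of Theorem 3, the last two units of time suffice for a global predictor. By the second case, the same recent data are nearly useless to a local one, whatever its radius. A local learner of large enough radius succeeds when it follows the stream from the start. Carrying the model forward thus has a role beyond reducing variance: it keeps inference local.

**Shuffling.** Wang et al. observe that shuffled frames destroy the benefit of online TTT. In our model, one cut is enough. It replaces a tracking problem by inference from scratch.

**Open questions.** Our bound is an average over sensors, and we do not know whether it holds at each sensor. We also do not know whether the exponential in Theorem 1(a) is needed. Finally, exact inference in a ball can take time doubly exponential in its radius. It would be valuable to find an algorithm that is polynomial in both the size of the model and $T$.

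## Appendix A. Proof of Theorem 1

**Notations.** Constants $C$ depend only on $\Delta$. A realization $\omega$ consists of $Z_0$, $\theta$ and all rings and seeds. We write $\omega+(u,t)$ for $\omega$ with an extra ring of $u$ at time $t$, using a fresh seed. The Mecke formula (Last and Penrose, 2017) states that, for $f\ge0$,

$$
\mathbb E\sum_{\text{rings }t\text{ of }u}f(t,\omega)=\int_0^T\mathbb E f\big(t,\omega+(u,t)\big)\,dt .
$$

A *view* $V$ consists of an initial variable (either $Z_0$ or a restriction of $\theta$), a set $B$ of sensors and a set $G$ of moves. Its *context* consists of the initial variable, the ring times of all sensors, and the rings and seeds of the moves in $G$. Its *code length* is $\ell^V=-\log p$, where $p$ is the probability of the patches of $B$ given the context. Explicitly,

$$
p=\pi\,e^{t_1\mathcal L}A_1\,e^{(t_2-t_1)\mathcal L}A_2\cdots A_N\,e^{(T-t_N)\mathcal L}\mathbf 1,\qquad \mathcal L=\sum_{m\notin G}(K_m-I). \tag{2}
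$$

The row vector $\pi$ is the law of $Z_0$ given the initial variable, and the $t_i$ are the ring times of $B\cup G$. For a sensor $a$ with patch $x$, the matrix $A_i$ is $\mathrm{diag}\,Q_a(x\mid\cdot)$. For a move in $G$, it is the transition matrix of the seed. Formula (2) makes $\ell^V$ a fixed function of the context and patches, which we also evaluate on perturbed streams.

A view is *open at $u$* if all sensors overlapping $u$ are in $B$ and no move overlapping $u$ is in $G$. For every operation $u$ and radius $r\ge1$, the following two views are open at $u$.

- The *local view* uses $\theta$ on the supports of operations within distance $r$ of $u$. The set $B$ contains the sensors within that distance, and $G$ is empty.
- The *oracle view* uses $Z_0$ and $B=\mathcal A$. The set $G$ contains the moves farther than $r$ from $u$.

For a sensor, these give the predictors of Section 4.2, because ring times of sensors outside $B$ are irrelevant.

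Write $u\sim v$ for distinct overlapping operations. Let $\omega^{uv,t}$ have an extra ring of $u$ at time $t$, followed immediately by an extra ring of $v$. Let $\omega^{vu,t}$ use the same seeds in the opposite order. An extra sensor ring is recorded together with its patch, while an extra move stays hidden. For $V$ open at $u$ or at $v$, define

$$
J^V(u,v)=\int_0^T\mathbb E\big[\ell^V(\omega^{vu,t})-\ell^V(\omega^{uv,t})\big]\,dt .
$$

Then $J^V(u,v)=-J^V(v,u)$, and $J^V$ vanishes for two sensors. For $V$ open at $u$, put

$$
b_u^V=\sum_{v\sim u}J^V(u,v).
$$

We need five lemmas.

**Lemma 4 (Alternating sums).** *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_k$ be $\sigma$-fields. Let $U$ be discrete and take at most $e^\Lambda$ values given $\mathcal F_1$, where $\Lambda$ is $\mathcal F_1$-measurable. Put $p_j(x)=\mathbb P(U=x\mid\mathcal F_j)$ and $c_j=-\log p_j(U)$. Then, for an absolute constant $C_0$,*

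$$
\|c_1-c_2+c_3-\dots\pm c_k\|_{12}\le\|\Lambda\|_{12}+C_0 .
$$

**Proof of lemma.** We may assume that $k$ is even. Otherwise append $\mathcal F_k\vee\sigma(U)$, whose code length is zero. Whenever $p_j(x)>0$,

$$
\mathbb E\big[e^{c_{j+1}-c_j}\,\big|\,\mathcal F_j,\,U=x\big]
=\mathbb E\Big[\frac{\mathbf 1\{U=x\}}{p_{j+1}(x)}\,\Big|\,\mathcal F_j\Big]\le1 .
$$

Let $S$ and $S'$ be the sums of $c_j-c_{j+1}$ over odd and even $j<k$, respectively. Successive conditioning on $\mathcal F_j\vee\sigma(U)$ gives $\mathbb Ee^{-S}\le1$ and $\mathbb Ee^{-S'}\le1$. Also $\mathbb Ee^{c_1-\Lambda}\le1$.

The alternating sum is $S=c_1-c_k-S'\le c_1-S'$. Hence

$$
|S|\le\Lambda+(c_1-\Lambda)_++(-S')_++(-S)_+ .
$$

By Markov's inequality, each of the last three terms exceeds $s$ with probability at most $e^{-s}$. ∎

**Lemma 5 (Extra rings).** *Let $u\sim v$, not both sensors, and let $0<t<T$. Let $F$ be a function of $Z_0$, $\theta$, the sensor rings and patches, and the rings and seeds of moves other than $u,v$. Then*

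$$
\big(\mathbb E F(\omega^{uv,t})^2\big)^{1/2}\le C\,w(t)\,\|F\|_{12},\qquad w(t)=1+t^{-1/2}+(T-t)^{-1/2}.
$$

*The norm is taken under the original model, with the extra sensor ring added if $u$ or $v$ is a sensor.*

**Proof of lemma.** Suppose first that both are moves. Let $g_-$ be the minimum of $1$, $t$, and the time since the last ring in $\omega$ of an operation overlapping $u$. Let $g_+$ be the minimum of $1$, $T-t$, and the time until the next ring of an operation overlapping $v$. These variables are independent, and $\mathbb Eg_\pm^{-1/2}\le Cw(t)$.

Moving the extra ring of $u$ back by less than $g_-$ changes no patch. Neither does moving that of $v$ forward by less than $g_+$. Therefore

$$
F(\omega^{uv,t})^6\le\frac1{g_-g_+}\iint F\big(\omega+(u,s)+(v,s')\big)^6\,ds\,ds',
$$

where $s\in[t-1,t]$ and $s'\in[t,t+1]$, both restricted to $[0,T]$. By the Mecke formula, the double integral has mean $\mathbb E[N_uN_vF^6]$, where $N_u,N_v$ count rings in these intervals. By Cauchy–Schwarz, this is at most $C\|F\|_{12}^6$. Take cube roots and apply Hölder's inequality with exponents $3/2$ and $3$:

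$$
\mathbb EF(\omega^{uv,t})^2\le C\big(\mathbb E(g_-g_+)^{-1/2}\big)^{2/3}\|F\|_{12}^2\le Cw(t)^2\|F\|_{12}^2 .
$$

If one operation is a sensor, keep its ring at $t$ and slide only the move. ∎

Lemma 4 with $k=1$ bounds $\|\ell^V\|_{12}$ uniformly in $t$. Lemma 5 then shows that both terms defining $J^V$ are integrable. This justifies the exchanges of sums, integrals and expectations below.

**Lemma 6 (Balance).** *Let $X_a^t$ be a fresh patch of sensor $a$ at time $t$. Write $H(\cdot\mid V)$ for entropy given the context and patches of $V$. If $V$ is open at the sensor $a$, or at the move $m$, then respectively*

$$
b_a^V=H(X_a^T\mid V)-H(X_a^0\mid V),\qquad
b_m^V=\mathbb E\,\ell^V(\omega)-\mathbb E\,\ell^V\big(\omega+(m,0)\big).
$$

*The extra move at time $0$ acts after the initial variable is recorded.*

**Proof of lemma.** Fix the sensor times and the rings and seeds of $G$. We use two facts about (2). First, matrices of non-overlapping operations commute. Second, for $s>0$, the positive entries of $e^{s\mathcal L}$ are exactly the transitions reachable by finitely many hidden moves. So inserting hidden moves next to such a factor cannot make an impossible outcome possible. All sums below are over outcomes with $p>0$.

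*Moves.* Insert $K_m$ at time $t$ in (2), and let $\varphi(t)$ be the mean of the original $\ell^V$ under the resulting law. Between ring times, the derivative $\varphi'(t)$ is obtained by inserting instead

$$
\mathcal LK_m-K_m\mathcal L=\sum_{\text{moves }v\sim m}(K_vK_m-K_mK_v).
$$

At $t_i$, the function jumps because $K_mA_i$ becomes $A_iK_m$. The jump vanishes unless the ring belongs to a sensor $v\sim m$.

Write $\varphi(T)-\varphi(0)$ as the integral of $\varphi'$ plus these jumps, and average over the fixed variables. Each move $v\sim m$ contributes $J^V(m,v)$. By the Mecke formula, so does each sensor $v\sim m$. A move at time $T$ changes no patch, so $\mathbb E\varphi(T)=\mathbb E\ell^V$. This proves the second formula.

*Sensors.* Add a ring of $a$ at time $t$. Let $p^t$ be the corresponding product (2). Let $\psi(t)$ be its entropy, averaged over the initial variable. The new diagonal matrix $A$ commutes with every $A_i$, so $\psi$ is continuous on $[0,T]$.

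Between ring times, the support of $p^t$ is constant and $\sum\partial_tp^t=0$. Hence $\psi'$ is the average of $\sum(\partial_tp^t)(-\log p^t)$. The derivative $\partial_tp^t$ replaces $A$ by

$$
\mathcal LA-A\mathcal L=\sum_{\text{moves }v\sim a}(K_vA-AK_v).
$$

Integrating and averaging gives $\mathbb E[\psi(T)-\psi(0)]=b_a^V$. By the chain rule, $\mathbb E\psi(t)=\mathbb E\ell^V+H(X_a^t\mid V)$. ∎

**Lemma 7 (Comparison).** *For the local and oracle views of radius $r$ at a sensor $a$ or a move $m$,*

$$
b_a^{\rm loc}-b_a^{\rm or}\ge L_a^{\rm loc}(r)-L_a^{\rm or}(r)-\beta_a,\qquad
b_m^{\rm loc}-b_m^{\rm or}\ge-\beta_m .
$$

**Proof of lemma.** For the oracle view, $H(X_a^0\mid V)=H(X_a^0\mid Z_0)$. For the local view,

$$
H(X_a^0\mid V)\le H(X_a^0\mid\theta[S_a])\le H(X_a^0\mid Z_0)+\beta_a .
$$

Lemma 6 now gives the first inequality.

For the second, let $Z'$ result from applying $m$ to $Z_0$. Assumption 2 gives $Z'\sim\mu$. For the oracle view, we may therefore compute $\mathbb E\ell^V(\omega)$ on a stream that starts from $Z'$ and is coded given $Z'$. The perturbed stream also starts from $Z'$, but is coded given $Z_0$. By Lemma 6,

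$$
-b_m^{\rm or}=\mathbb E\,\mathrm{KL}\big(p^{\rm or}(\cdot\mid Z')\,\big\|\,p^{\rm or}(\cdot\mid Z_0)\big). \tag{3}
$$

For the local view, condition throughout on the sensor times, and let $\vartheta$ be the initial variable. Obtain $\vartheta'$ by redrawing its entries in $S_m$ from $Z'$, through the same site channels. Then $(Z',\vartheta')$ has the law of $(Z_0,\vartheta)$. Let $X'$ be the local patches of the stream started from $Z'$. We get

$$
\begin{aligned}
-b_m^{\rm loc}
&=\mathbb E\log\frac{p^{\rm loc}(X'\mid\vartheta')}{p^{\rm loc}(X'\mid\vartheta)}\\
&\le\mathbb E\,\mathrm{KL}\big(\mathbb P(X'\in\cdot\mid\vartheta,\vartheta')\,\big\|\,p^{\rm loc}(\cdot\mid\vartheta)\big)\\
&\le I(Z_0;\vartheta'\mid\vartheta)+\mathbb E\,\mathrm{KL}\big(p^{\rm loc}(\cdot\mid Z')\,\big\|\,p^{\rm loc}(\cdot\mid Z_0)\big).
\end{aligned}
$$

The first inequality is Gibbs' inequality. The second is data processing, applied to the following two laws of $(z,z',x)$:

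$$
\mathbb P(z,z'\mid\vartheta,\vartheta')\,p^{\rm loc}(x\mid z')
\quad\text{and}\quad
\mathbb P(z\mid\vartheta)\,\mathbb P(z'\mid z,\vartheta,\vartheta')\,p^{\rm loc}(x\mid z).
$$

Given $\vartheta$, the variable $\vartheta'$ depends on $Z_0$ only through $Z_0[S_m]$. So the mutual information is at most $\beta_m$.

The last divergence is at most (3), again by data processing. Indeed, the local patches are part of the oracle's data, and the law of the revealed rings and seeds does not depend on the starting scene. ∎

**Lemma 8 (Cancellation).** *Let $V_r(u)$ denote either the local views throughout or the oracle views throughout. For every $R$,*

$$
\Big|\sum_{r=1}^R\sum_ub_u^{V_r(u)}\Big|\le C\,|\mathcal A|\,\Gamma\log|\mathcal X| .
$$

**Proof of lemma.** By antisymmetry, the sum is a sum over unordered pairs $u\sim v$, not both sensors. One pair contributes

$$
\int_0^T\mathbb E\big[W(\omega^{vu,t})-W(\omega^{uv,t})\big]dt,\qquad
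W=\sum_{r=1}^R\big(\ell^{V_r(u)}-\ell^{V_r(v)}\big). \tag{4}
$$

Fix $u,v,t$. Call a patch *damaged* if it differs between the two streams.

*Step 1: confine the damage.* Let box $j\ge1$ contain the patches emitted during $[t,t+\tau_j]$ by sensors within distance $\rho_j$ of $u$. Let $j^*$ be the first box that contains every damaged patch. We choose the boxes and bounds $\delta_j\ge\mathbb P(j^*=j)$ separately in the three cases.

(a) Take $\rho_j=j+1$ and $\tau_j=1+T$. Just after $t$, the scenes differ only on $S_u\cup S_v$. A difference spreads only when a move reads a differing site. If $j^*=j\ge2$, then $j-1$ consecutively overlapping moves must ring in order, with the first overlapping $u$ or $v$. There are at most $2\Delta^{j-1}$ such sequences, so we can take

$$
\delta_j=\frac{2(\Delta T)^{j-1}}{(j-1)!}.
$$

(b) The difference stays on one site. A single box suffices, with $\rho_1=2$, $\tau_1=1+T$ and $\delta_1=1$.

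(c) The difference also disappears at the next constant seed on that site. Take $\rho_j=2$, $\tau_j=j$ and $\delta_j=e^{-\gamma(j-1)}$.

In each case,

$$
(1+T)\sum_j\rho_j\tau_j\Delta^{\rho_j}\sqrt{\delta_j}\le C\,\Gamma . \tag{5}
$$

For (a), this follows from Cauchy–Schwarz and $\sum_i(2\Delta^3T)^i/i!=e^{2\Delta^3T}$. The other cases are direct.

*Step 2: remove undamaged patches.* Use the chain rule to split each code length into two parts. The first codes the view's patches outside box $j$. The second codes its patches inside box $j$, given those outside. Let $W_j$ be $W$ with only the second parts retained.

The two streams have the same context in every view involved. On the event $j^*=j$, their first parts therefore agree, and we may replace $W$ by $W_j$ in (4).

*Step 3: bound $W_j$ independently of $R$.* Let $n_j(u)$ be the number of sensors within distance $\rho_j$ of $u$. If it is zero, then $W_j=0$. Otherwise, let $U$ be the patches in box $j$, under the law that defines the norm in Lemma 5. Their number is determined by the sensor times, and is dominated by $1+\mathrm{Poisson}(n_j(u)\tau_j)$. Lemma 4 thus applies to $U$, or to any part of it, with

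$$
\|\Lambda\|_{12}+C_0\le Cn_j(u)\tau_j\log|\mathcal X| .
$$

At most $2\rho_j$ terms of $W_j$ have $r\le\rho_j$. Bound each by Lemma 4 with $k=1$.

For $r\ge r_0=\rho_j+1$, every view contains all of $U$. Arrange these terms in two chains:

$$
V_{r_0}(u),\ V_{r_0+1}(v),\ V_{r_0+2}(u),\ \dots
\qquad\text{and}\qquad
V_{r_0}(v),\ V_{r_0+1}(u),\ V_{r_0+2}(v),\ \dots
$$

Since $u$ and $v$ are adjacent, the conditioning information is nested along each chain. It increases for local views and decreases for oracle views. The signs in $W_j$ alternate along each chain, so Lemma 4 bounds both sums. Altogether,

$$
\|W_j\|_{12}\le C\rho_j\,n_j(u)\,\tau_j\log|\mathcal X| .
$$

*Step 4: sum.* Apply Cauchy–Schwarz on each event $j^*=j$, followed by Lemma 5. Since $\int_0^Tw\le3(1+T)$, the absolute value of (4) is at most

$$
C(1+T)\log|\mathcal X|\sum_j\rho_j\,n_j(u)\,\tau_j\sqrt{\delta_j}.
$$

Each $u$ belongs to at most $\Delta$ pairs. A ball of radius $\rho$ contains at most $\Delta^\rho$ operations, so $\sum_un_j(u)\le|\mathcal A|\Delta^{\rho_j}$. Summing over pairs and using (5) proves the lemma. ∎

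**Proof of theorem.** Sum Lemma 7 over all operations and over $r=1,\dots,R$. Apply Lemma 8 to both families of views, and divide by $|\mathcal A|$:

$$
\sum_{r=1}^R\big(L^{\rm loc}(r)-L^{\rm or}(r)\big)\le R\beta+C\,\Gamma\log|\mathcal X| .
$$

The summands are nonincreasing in $r$, so the last is at most their average. ∎

## Appendix B. Proof of Corollary 2

Choose $R$ so that the second term in Theorem 1 is at most $\varepsilon/2$. For a target $a$, define a truncated model by deleting all moves farther than $R+j$ from $a$.

Couple the two models with the same initial scene, estimate, rings and seeds. The local patches or $X_a$ can differ only if $j$ consecutively overlapping moves ring in order, with the last overlapping a sensor in the ball. This has probability at most

$$
\delta=\Delta^R\,(\Delta T)^j/j!\,.
$$

Let $q$ and $\tilde q$ be the local predictors in the true and truncated models. For $0<\lambda\le1/2$, let a subscript $\lambda$ denote mixing with the uniform distribution at weight $\lambda$. Mixing raises the loss by at most $2\lambda$ and caps it at $M=\log(|\mathcal X|/\lambda)$. Write $\mathrm{Loss}$ and $\widetilde{\mathrm{Loss}}$ for expected losses in the two models. Since $\tilde q$ is optimal in the truncated model,

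$$
\mathrm{Loss}(\tilde q_\lambda)
\le\widetilde{\mathrm{Loss}}(\tilde q)+2\lambda+\delta M
\le\widetilde{\mathrm{Loss}}(q_\lambda)+2\lambda+\delta M
\le\mathrm{Loss}(q)+4\lambda+2\delta M .
$$

Choose $\lambda$ and then $j$ so that $4\lambda+2\delta M\le\varepsilon/2$. The truncated model involves a bounded number of sites, and the recursion of Section 4.3 computes $\tilde q$. Each patch is used by at most $\Delta^R$ targets, and the expected number of patches is $|\mathcal A|T$. This proves the first claim.

For the second, let $q^*$ be the Bayes predictor of $X_a$. The Bayes estimate of the label is $\langle h_a,q^*\rangle$. By orthogonality and Pinsker's inequality, the excess squared error is

$$
\mathbb E\langle h_a,q^*-\tilde q_\lambda\rangle^2\le2\,\mathbb E\,\mathrm{KL}(q^*\|\tilde q_\lambda)=2\big(\mathrm{Loss}(\tilde q_\lambda)-L_a^*\big).
$$

Averaging over $a$ completes the proof. ∎

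## Appendix C. Proof of Theorem 3

**The model.** Let $N$ be a large constant and $D=\lfloor N^{5/4}\rfloor$. The sites are independent uniform bits. Each site has $N$ moves that overwrite it with a fresh uniform bit. Each sensor outputs the parity of four sites, and each site is read by $D$ sensors. Thus $\Delta\le4(D+N)$.

Biregular bipartite graphs exist with arbitrarily large girth (Füredi et al., 1995). Choose the incidence graph of sites and sensors so that the sensors within distance $R$ of any sensor, together with their sites, form a tree.

In case 4, every site instead starts at a third value $\bot$. A sensor outputs $\bot$ if any of its sites has that value.

**The Bayes predictor succeeds.** Let $L^\circ(t)$ be the best average loss at time $t$ using only the sensor rings and patches. By the chain rule and the Mecke formula,

$$
\frac{nD}4\int_0^2L^\circ(t)\,dt=H\big(\text{patches in }[0,2]\,\big|\,\text{sensor times}\big).
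$$

The patches are determined by the values of the sites when they are read. Suppose a site is read $k$ times and overwritten $j$ times. Encode its initial value and each new value together with the index of the next reading, and then add a stop symbol. This uses $j+2$ symbols from an alphabet of size at most $3(k+2)$.

The counts $j$ and $k$ are independent, with means $2N$ and $2D$. By Jensen's inequality, the entropy above is at most $n(2N+2)\log(6D+6)$. For large $N$, some $T_0\in[1,2]$ therefore has $L^\circ(T_0)\le0.01$.

In cases 2–4, take $T=T_0$. In case 1, stationarity gives the same loss at any $T\ge2$ by using only the last $T_0$ units of time.

**The local learner fails.** Extend all clocks to the real line and reveal all ring times to the learner. Root the tree at the target sensor $a$, and fix one of its sites $v_0$. We assign a time to $v_0$ and to each site below it.

Let $t_{v_0}$ be the first overwrite of $v_0$ after the last ring of $a$ before $T$. Suppose $t_v$ is defined and $b$ is a child sensor of $v$. Let $I_b$ be the interval between consecutive rings of $b$ that contains $t_v$. For each child site $w$ of $b$, let $t_w$ be its first overwrite after the left end of $I_b$.

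Call $v$ *free* if every child sensor $b$ of $v$ has a free child $w$ with $t_w\in I_b$. In particular, leaves are free.

We claim that, given $t_v$ and the clocks that are not below $v$, the site $v$ fails to be free with probability at most $\kappa=D/N^2$. We use induction from the leaves. The length $g$ of $I_b$ is a sum of two independent unit exponentials. Given $I_b$, the three children fail independently, each with probability at most $e^{-Ng}+\kappa$. A union bound over $b$ gives

$$
D\,\mathbb E\big(e^{-Ng}+\kappa\big)^3\le4D\Big(\frac1{(1+3N)^2}+\kappa^3\Big)\le\kappa\Big(\frac49+\frac{4D^3}{N^4}\Big)\le\kappa
$$

for large $N$. This proves the claim. With probability at least $1-\kappa-1/(N+1)$, the site $v_0$ is therefore free and $t_{v_0}<T$.

On this event, flip the bit at $v_0$ from time $t_{v_0}$ onward. For each child sensor $b$, choose one free child $w$ with $t_w\in I_b$ and flip it from $t_w$ onward. Continue down the tree, leaving $\bot$ unchanged. Every observed patch in the ball sees zero or two flips, while the masked patch sees one. The transformation is determined by the clocks and preserves the conditional law of the scenes.

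In cases 2–4, it also preserves $\theta$. In case 3, we apply it only to the scenes after the cut. The masked patch is then a fair bit given all of the learner's information, unless it equals $\bot$. That exception is determined by the clocks and has probability at most $4e^{-N}$.

In case 1, the transformation preserves $\theta$ if all assigned times are positive. Along a path of the tree, $T-t_w$ is at most a sum of $R+1$ independent unit exponentials. There are at most $2(3D)^R$ sites to consider. By Chernoff's bound, some assigned time is nonpositive with probability at most

$$
2(3D)^R\,2^{R+1}e^{-T/2}.
$$

This is below $0.001$ for $T\ge CR$, with $C$ large enough. Taking $N$ large gives $L_a^{\rm loc}(R)\ge0.99\log2$ in all four cases. ∎
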